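\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Partial support recovery: lower bounds for every matrix,\\ sharp under polynomial undersampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mansour and Y{\i}lmaz showed that, under a null space property, $\ell_1$ minimization locates the entries of $x\in\R^N$ that exceed a constant multiple of its $k$-term $\ell_1$ tail. We study how far this condition can be relaxed when one matrix with $n$ rows must serve all signals, without noise. Let $L=\log(eN/n)$, and assume $N\ge8n$ and $L\le\sqrt n$. We prove that no matrix and no decoder can lower the constant below $c\,n^{-1/2}e^{ckL/n}$. A bound of the same form is attained when $N$ is polynomial in $n$ and $n\ge28k$. For polynomial $N$, we also treat every decay profile whose local exponent is bounded and stays above some $p>1/2$. The entries that can be located are, up to constants, those above $n^{-1/2}$ times the $(n/L)$-term tail, and $\ell_1$ minimization locates them. The lower bounds come from a new structure theorem: every matrix has null vectors made of one spike and an exponentially decaying remainder. For polynomial $N$, this theorem also gives the exact order of the Gelfand widths of $\ell_q$ balls, $q<1$, in the maximum norm.
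\end{abstract}

\section{INTRODUCTION}

Many signals are determined, to good accuracy, by a few large transform coefficients. Compressed sensing exploits this to recover $x\in\R^N$ from $y=Ax$, where $A$ is a known $n\times N$ matrix and $n\ll N$ \cite{CRT,Donoho}. The standard decoder is
\begin{equation}\label{eq:l1}
\mathop{\rm minimize}_{u\in\R^N}\ \|u\|_1\quad\text{subject to}\quad Au=y.
\end{equation}
If the positions of the large coefficients are partly known, a weighted $\ell_1$ norm can improve the recovery guarantees \cite{FMSY,MY,NSW}.

This raises the question of how much support information the measurements themselves provide. Write $|x|_{(j)}$ for the $j$th largest magnitude in $x$, $x_k$ for the best $k$-term approximation, and $\sigma_k(x)=\|x-x_k\|_1$. Mansour and Y{\i}lmaz \cite{MY} proved that the $k$ largest entries of the solution of \eqref{eq:l1} cover $\supp(x_s)$ when $A$ has a null space property and
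\begin{equation}\label{eq:decay}
|x|_{(s)}>\tau\,\sigma_k(x),
\end{equation}
where $\tau\ge3$ depends on $A$. They remarked that this is restrictive, and left the treatment of milder decay as an open problem. They also asked whether a subsequent weighted problem can improve the support estimate. Related results for Gaussian matrices and random sparse signals appear in \cite{KXAH}.

Here we consider guarantees that hold uniformly over a class of signals. Known constructions can be combined to weaken \eqref{eq:decay} considerably. Our main contribution is a lower bound, valid for every matrix and every decoder, which shows that these combinations are optimal when $N$ is polynomial in $n$. Two obstructions to recovery are classical. A projection argument produces null vectors with a spike, and a volume argument produces null vectors that are nearly sparse. We show that one null vector has both features, so that the two losses multiply.

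Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:main} states the structure theorem and the resulting limits on support recovery, including the case of multiple prior support estimates. Section~\ref{sec:power} applies them to power-law signals. The main proofs are in the appendix.

\section{SUPPORT ESTIMATES FROM COMPRESSED MEASUREMENTS}\label{sec:back}

Logarithms are natural, ties in magnitude are broken by index, and $a_i$ is the $i$th column of $A$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is stated. Our results assume
\begin{equation}\label{eq:standing}
N\ge 8n,\qquad L:=\log(eN/n)\le\sqrt n .
\end{equation}

\subsection{Support estimates from $\ell_1$ minimization}

The matrix $A$ has the \emph{null space property} (NSP) of order $k$ with constant $c_0$ if $\|h\|_1\le c_0\sigma_k(h)$ for all $h\in\ker A$. If $c_0<2$, every solution $x^*$ of \eqref{eq:l1} satisfies
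\begin{equation}\label{eq:io}
\|x^*-x\|_1\le\eta\,\sigma_k(x),\qquad \eta=\frac{2c_0}{2-c_0}.
\end{equation}
There are matrices with at most $n/2$ rows that have the NSP of order $\lfloor cn/L\rfloor$ with $c_0=3/2$; see \cite{CDD,FR} for both facts.

\begin{prop}[Mansour, Y{\i}lmaz {\cite[Proposition 3.2]{MY}}]\label{prop:MY}
If $A$ has the NSP of order $k$ with $c_0<2$, $s\le k$, and $|x|_{(s)}\ge(\eta+1)\sigma_k(x)$, then $\supp(x_s)\subseteq\supp(x^*_k)$.
\end{prop}

To measure the room for improvement, we allow arbitrary decoders and very large support estimates.

\begin{defn}
A \emph{support estimator} is a matrix $A\in\R^{n\times N}$ together with any map $y\mapsto\wT(y)\subset\{1,\dots,N\}$ such that $|\wT(y)|\le N/2$. It has \emph{threshold $\tau$ at order $k$} if $\supp(x_s)\subseteq\wT(Ax)$ for all $x$ and $s\le k$ that satisfy \eqref{eq:decay}.
\end{defn}

\subsection{Entrywise error bounds}

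The closest earlier work concerns decoders that achieve
\begin{equation}\label{eq:point}
\|x^*-x\|_\infty\le\tau\,\sigma_k(x)\qquad\text{for all }x\in\R^N.
\end{equation}
Nelson, Nguyen and Woodruff \cite[Theorem 5]{NNW} obtain \eqref{eq:point} by stacking an incoherent matrix on a restricted isometry. Our upper bounds use the same stacking. For small $\tau$ with $\tau^{-2}<N/2$, they prove in \cite[Theorem 8]{NNW} that \eqref{eq:point} requires
\[
n\ge c\left(\frac{k\log(N/k)}{\log k}+\tau^{-2}+\tau^{-1}\log N\right).
\]
The term $\tau^{-2}$ comes from the projection argument, which goes back to Gluskin \cite{Gluskin}. At $\tau=k^{-1/2}$, the case emphasized in \cite{NNW,LN}, and with $N$ a power of $k$, these results leave a gap between $ck$ and $Ck\log k$ measurements.

There is a similar gap for the Gelfand widths
\[
d^n(X,\ell_\infty)=\inf_{A\in\R^{n\times N}}\ \sup_{h\in X\cap\ker A}\|h\|_\infty .
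\]
For the unit ball of $\ell_{1/p}^N$, $p>1$, Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} give a lower bound of order $(L/n)^p$ and an upper bound of order $(L/n)^{p-1/2}$. They expect the latter to be close to the truth. The projection argument gives the lower bound $c_p\,n^{1/2-p}$, with no logarithm.

\section{LIMITS OF PARTIAL SUPPORT RECOVERY}\label{sec:main}

We first state the structure theorem. We then use it to find the best constant in \eqref{eq:decay}, and finally the best condition for an individual decay profile.

\subsection{Null vectors with a spike and exponential decay}

\begin{theorem}\label{thm:null}
There is an absolute constant $K\ge1$ with the following property. Assume \eqref{eq:standing}. Let $A$ be any $n\times N$ matrix, let $I$ be a set of at least $N/2$ indices, and let $n/L\le r\le N$. Then for at least $|I|/4$ indices $i\in I$ there is a vector $v$, supported on $I\setminus\{i\}$, such that
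\begin{equation}\label{eq:null}
Av=\frac{r}{\sqrt n}\,a_i,\qquad \|v\|_2\le K\sqrt r,\qquad |v|_{(j)}\le Ke^{-j/(Kr)}\quad\text{for all } j\ge r.
\end{equation}
\end{theorem}

Appendix~\ref{app:null} contains the proof.

\begin{rem}
For $r\ge cn$ this is the projection argument. The new range is $r\ll n$. There, any $Cr$ columns of $A$ may be linearly independent, so $v$ cannot be found by solving a small linear system. We instead add about $r/\sqrt n$ random null vectors, each with $i$th entry close to one. They are coupled so that most of their other entries cancel.
\end{rem}

\subsection{The best constant in the decay condition}

\begin{theorem}\label{thm:tau}
Assume \eqref{eq:standing} and let $k\ge1$.
\begin{enumerate}
\item[(i)] If a support estimator has threshold $\tau$ at order $k$, or if a matrix and a decoder satisfy \eqref{eq:point}, then
\[
\tau\ge\frac{c}{\sqrt n}\left(\frac{eN}{n}\right)^{ck/n}.
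\]
\item[(ii)] If $N\le n^\beta$ and $n\ge28k$, there are a matrix and a decoder that satisfy \eqref{eq:point} with
\[
\tau=\frac{C\beta}{\sqrt n}\left(\frac{eN}{n}\right)^{Ck/n},
\]
and the $k+\lceil\sqrt n\,\rceil$ largest entries of $x^*$ form a support estimate with threshold $\tau$ at order $k$.
\end{enumerate}
\end{theorem}

Solving for $n$ gives the number of measurements up to a constant factor.

\begin{cor}\label{cor:count}
Fix $\beta>1$. Let $k$ be sufficiently large, $N=\lceil k^\beta\rceil$, and $\tau\ge(k\log k)^{-1/2}$. The least $n$ for which threshold $\tau$ at order $k$ is possible satisfies
\[
n\asymp_\beta k+\frac{k\log k}{\log(2+\tau^2k\log k)} .
\]
The same holds for \eqref{eq:point}. In particular, $n\asymp_\beta k\log k/\log\log k$ when $\tau=k^{-1/2}$.
\end{cor}

\begin{rem}
In this setting $O(k)$ measurements give \eqref{eq:point} with $\tau=1/2$. Hence they give $\supp(x_s)\subseteq\supp(x_k^*)$ whenever $|x|_{(s)}>2\sigma_k(x)$, which implies the conclusion of Proposition~\ref{prop:MY}. The NSP assumed there requires $n\ge c_\beta k\log k$ \cite[Lemma 2.4]{FPRU}. However, the decoder of Theorem~\ref{thm:tau} minimizes $\sigma_k(u)$ subject to $Au=y$, and we do not claim that it is efficient.
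\end{rem}

Now suppose that several support estimates are known in advance, as in \cite{MY}. Let $\wT_1,\dots,\wT_m$ partition $\{1,\dots,N\}$, with accuracies $\alpha_j$ such that $k_j=\alpha_j|\wT_j|$ are positive integers. Put
\[
k=\sum_jk_j,\qquad \sigma(x)=\sum_j\sigma_{k_j}(x_{\wT_j}),\qquad \cH=\sum_jk_j\log(e/\alpha_j).
\]
Thus $\sigma(x)$ is the smallest $\ell_1$ tail outside a support that agrees with the given accuracies.

\begin{cor}\label{cor:multi}
Assume \eqref{eq:standing}, $N\le n^\beta$ and $n\ge28k$. Let $\tau^*$ be the infimum of those $\tau$ for which some $n\times N$ matrix and some decoder achieve $\|x^*-x\|_\infty\le\tau\sigma(x)$ for all $x$. Then
\[
\frac{c}{\sqrt n}\,e^{c\cH/(mn)}\le\tau^*\le\frac{C\beta}{\sqrt n}\,e^{C\cH/n}.
\]
\end{cor}

So, for fixed $m$, the support estimates act only through $\cH$. They can remove the exponential factor, but cannot improve on $n^{-1/2}$. Theorem~\ref{thm:tau} and its corollaries are proved in Appendix~\ref{app:tau}.

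\subsection{The best condition for a given decay profile}

Theorem~\ref{thm:tau} leaves open whether, for signals with known decay, a quantity smaller than the $\ell_1$ tail could be used in \eqref{eq:decay}. For regular profiles it cannot.

\begin{defn}
Let $1/2<p\le p'<\infty$. A positive sequence $f=(f_1,\dots,f_N)$ is a \emph{$(p,p')$-regular profile} if
\[
(j/i)^p\le f_i/f_j\le(j/i)^{p'}\qquad\text{for all } i\le j.
\]
Let $X(f)$ be the set of $x$ with $|x|_{(j)}\le1.1f_j$ for all $j$ and $|x|_{(j)}\ge0.9f_j$ for $j\le N/2$. Put
\[
\Theta(f)=\frac1{\sqrt n}\sum_{j\ge n/L}f_j .
\]
\end{defn}

Some slack in the magnitudes is needed, since one exact measurement distinguishes the members of any finite class.

\begin{theorem}\label{thm:profile}
Assume \eqref{eq:standing}. Let $f$ be $(p,p')$-regular and let $1\le s\le N/4$.
\begin{enumerate}
\item[(i)] If $f_s\le c_{p,p'}\min\{f_1,\Theta(f)\}$, then for every support estimator there is an $x\in X(f)$ with $\supp(x_s)\not\subseteq\wT(Ax)$.
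\item[(ii)] If $N\le n^\beta$, there is a matrix, depending only on $n$ and $N$, with the following property. If $f_s\ge C_{p',\beta}\Theta(f)$ and $x\in X(f)$, then every solution of \eqref{eq:l1} satisfies $\supp(x_s)\subseteq\supp(x^*_{2s})$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:profile} contains the proof.

\begin{rem}
Part (i) covers every iteratively reweighted method, with any number of weighting sets and with full knowledge of $f$. For polynomial $N$, no such method can guarantee more than $C_{p,p',\beta}(s+1)$ entries, where $s$ is the number guaranteed by (ii).
\end{rem}

\section{POWER-LAW SIGNALS}\label{sec:power}

The motivating example in \cite{MY} is $f_j=j^{-p}$ with $p>1$. Proposition~\ref{prop:MY} then locates on the order of $k^{1-1/p}$ entries, where $k\le Cn/L$.

Assume \eqref{eq:standing} and $N\le n^\beta$. Let $s^*$ be the largest $s\le N/4$ for which some support estimator covers $\supp(x_s)$ for all $x\in X(f)$. Theorem~\ref{thm:profile} gives $1+s^*\asymp1+\Theta(f)^{-1/p}$, that is,
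\[
1+s^*\asymp_{p,\beta}
\begin{cases}
n^{1/(2p)}\,(n/L)^{1-1/p}, & p>1,\\
\sqrt n/L, & p=1,\\
1+\big(\sqrt n\,N^{p-1}\big)^{1/p}, & 1/2<p<1.
\end{cases}
\]
For $p>1$, the count in \cite{MY} can therefore be increased by a factor of order $n^{1/(2p)}$, and by no more. The same arguments determine the corresponding widths.

\begin{cor}\label{cor:width}
Assume \eqref{eq:standing} and $N\le n^\beta$. For every $(p,p')$-regular profile,
\[
d^n\big(\{x:|x|_{(j)}\le f_j\text{ for all }j\},\ell_\infty\big)\asymp_{p,p',\beta}\min\{f_1,\Theta(f)\}.
\]
For $p>1$, the unit ball $B^N_{1/p}$ of $\ell^N_{1/p}$ satisfies
\[
d^n(B_{1/p}^N,\ell_\infty)\asymp_{p,\beta}\frac1{\sqrt n}\left(\frac{\log(eN/n)}{n}\right)^{p-1}.
\]
Both lower bounds hold without the assumption $N\le n^\beta$.
\end{cor}

This is also proved in Appendix~\ref{app:profile}. For polynomial $N$, the upper bound of \cite{FPRU} thus exceeds the true width by a factor of order $\sqrt L$.

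\section{CONCLUSION}

Under polynomial undersampling, the $\ell_1$ tail used by Mansour and Y{\i}lmaz is the correct measure of difficulty for uniform partial support recovery, for every regular decay profile. Its coefficient can be lowered to order $n^{-1/2}$ when $k$ is of order $n/L$, and must grow exponentially in $kL/n$ for larger $k$.

Three questions remain. We have not matched the constants in that exponent. We do not know an efficient decoder for $k\gg n/L$. Finally, our upper and lower bounds do not match when $N$ is superpolynomial in $n$.

\appendix

\section{PROOF OF THEOREM \ref{thm:null}}\label{app:null}

We use standard properties of entropy, mutual information $\mathrm I(\cdot\,;\cdot)$ and relative entropy $\KL$ \cite{CT}. Sums of sparse vectors at geometrically spaced scales were used for lower bounds by Do Ba, Indyk, Price and Woodruff \cite{DIPW}. The following coupling is due to Marton \cite{Marton}; we prove the form that we need.

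\begin{lemma}\label{lem:marton}
Let $P=\bigotimes_eP_e$ be the uniform distribution on a finite product of finite sets, and let $Q$ be any distribution on that product. There is a randomized map $y\mapsto y'$ that sends $Q$ to $P$, such that the probabilities $\pi_e(y)=\Pr(y_e'\ne y_e\mid y)$ satisfy $\sum_e\E_Q\pi_e^2\le4\KL(Q\|P)$.
\end{lemma}

\begin{proof}
Order the coordinates, and let $q_e$ be the conditional law of $y_e$ given $y_{<e}$. Using fresh randomness for each $e$, keep $y_e$ with probability $\min\{1,P_e(y_e)/q_e(y_e)\}$. Otherwise draw $y'_e$ from the normalization of $(P_e-q_e)_+$. Given $y_{<e}$ and $y'_{<e}$, the law of $y_e'$ is $\min\{P_e,q_e\}+(P_e-q_e)_+=P_e$. Hence $y'\sim P$. Moreover,
\[
\E[\pi_e^2\mid y_{<e}]=\sum_{q_e>P_e}\frac{(q_e-P_e)^2}{q_e}\le4\sum\big(\sqrt{q_e}-\sqrt{P_e}\big)^2\le4\KL(q_e\|P_e),
\]
where the sums run over the values of coordinate $e$. Take expectations, sum over $e$, and apply the chain rule.
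\end{proof}

\paragraph{The case $r\ge n/400$.}
Let $\rho=\min\{|I|,\max\{4n,\lceil r\rceil\}\}$. Then $\rho\ge4n$ and $r/2\le\rho\le1600r$. Cover at least half of $I$ by disjoint subsets of size $\rho$. For one such subset, let $\Pi$ be the orthogonal projection onto the null vectors supported on it. The numbers $1-\Pi_{ii}$ sum to at most $n$ over the subset, so at least half of them are at most $2n/\rho\le1/2$. For such an $i$, the vector $w=e_i-\Pi e_i/\Pi_{ii}$ satisfies
\[
w_i=0,\qquad Aw=a_i,\qquad \|w\|_2^2=\frac{1-\Pi_{ii}}{\Pi_{ii}}\le\frac{8n}{r}.
\]
Thus $v=(r/\sqrt n)w$ has $\|v\|_2^2\le8r$ and at most $1600r$ nonzero entries, which gives \eqref{eq:null}.

\medskip
From now on $r<n/400$, so $L>400$. Put
\[
R=\lceil200r\rceil,\qquad M=\lfloor|I|/R\rfloor,\qquad D=2n/R,\qquad t=\lceil r/\sqrt n\,\rceil .
\]
We have $R\le n$ and $M\ge N/(4n)$. Since $r\ge n/L\ge\sqrt n$, we also have $t\le2r/\sqrt n$. Therefore
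\begin{equation}\label{eq:par}
\log M\ge L/2,\qquad 2\le D\le L/100,\qquad t^2\le t^2D\le r .
\end{equation}
Choose $R$ disjoint blocks of size $M$ in $I$. They cover at least half of $I$. Let $V$ be the span of the columns indexed by $I$. If $V=\{0\}$, take $v=0$. Otherwise we proceed in four steps.

\paragraph{Step 1: most columns are hard to detect in a multiscale sum.}
Fix a depth $\Lambda$. A \emph{configuration} $\xi$ consists of an index $J_{l,b}$ in block $b$ for each $0\le l\le\Lambda$ and $1\le b\le R$, together with a vector $z\in[0,1]^I$. Under the law $P$, all of these are independent and uniform. Define
\[
u(\xi)=\sum_{l=0}^{\Lambda}2^{-l}\sum_{b=1}^Re_{J_{l,b}}+2^{-\Lambda-1}z,\qquad Y(\xi)=Au(\xi).
\]
The vector $Y$ has a bounded density on $V$, and it lies in a bounded set that does not depend on $\Lambda$. Its differential entropy $H_\Lambda$ is therefore finite and bounded above uniformly in $\Lambda$. Hence $H_\Lambda-H_{\Lambda-1}\le1/4$ for infinitely many $\Lambda$. Fix one of them with $t2^{-\Lambda}\le e^{-N}$.

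Given $J_{0,1},\dots,J_{0,R}$, the vector $Y$ is a translate of one half of the corresponding sum of depth $\Lambda-1$. Since these indices are independent,
\[
\sum_{b}\mathrm I(J_{0,b};Y)\le \mathrm I(J_{0,1},\dots,J_{0,R};Y)=H_\Lambda-H_{\Lambda-1}+(\dim V)\log2\le n .
\]
For $i$ in block $b$, let $D_i$ be the relative entropy of the law of $Y$ given $J_{0,b}=i$ with respect to the law of $Y$. The average of $D_i$ over block $b$ is $\mathrm I(J_{0,b};Y)$, so its average over all blocks is at most $n/R$. Thus at least $RM/2\ge|I|/4$ indices have $D_i\le D$. Fix such an index $i$, and let $b_0$ be its block.

\paragraph{Step 2: a chain of null vectors.}
Draw $\xi_0\sim P$. For $s=0,\dots,t-1$, perform three operations, using fresh randomness each time.
\begin{enumerate}
\item[(a)] Obtain $\xi'_s$ from $\xi_s$ by setting $J_{0,b_0}=i$.
\item[(b)] Draw $\xi''_s$ from $P$ conditioned on $Y=Y(\xi_s')$.
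\item[(c)] Obtain $\xi_{s+1}$ by applying Lemma~\ref{lem:marton} to the indices of $\xi_s''$ and drawing a new $z$.
\end{enumerate}
Suppose $\xi_s\sim P$. Then $Y(\xi'_s)$ has the law of $Y$ given $J_{0,b_0}=i$. This law has a density $g$ with respect to the law of $Y$, so (b) is defined almost surely. The law $Q$ of $\xi_s''$ has density $g(Y)$ with respect to $P$, and hence $\KL(Q\|P)=D_i\le D$. Discarding $z$ does not increase relative entropy. By the lemma, $\xi_{s+1}\sim P$, so these statements hold for every $s$.

By (b), almost surely
\[
h:=\sum_{s=0}^{t-1}\big(u(\xi'_s)-u(\xi''_s)\big)\in\ker A .
\]

\paragraph{Step 3: the $i$th entries add up.}
For an event $F$ with $0<P(F)<1$, the data processing inequality gives
\[
Q(F)\le\frac{\KL(Q\|P)+\log2}{\log(1/P(F))}.
\]
By \eqref{eq:par}, it follows that $Q(J_{l,b_0}=i)\le(D+\log2)/\log M\le0.03$ for every $l$. Thus $\E\,u_i(\xi''_s)\le0.06+2^{-\Lambda-1}\le1/8$. Since $u_i(\xi_s')\ge1$ and $u_i(\xi_s'')\ge0$, Markov's inequality gives
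\begin{equation}\label{eq:spike}
\Pr(h_i<t/2)\le1/4 .
\end{equation}

\paragraph{Step 4: most other entries cancel.}
Let $j_s$ be the index overwritten in (a), so that $u(\xi_s')=u(\xi_s)+e_i-e_{j_s}$. Shifting the summation index gives
\[
h=te_i-\sum_se_{j_s}+u(\xi_0)-u(\xi_t)+\sum_s\big(u(\xi_{s+1})-u(\xi_s'')\big).
\]
Let $Z_{l,b}$ be the number of steps at which (c) changes $J_{l,b}$. Collecting terms by level,
\begin{equation}\label{eq:levels}
h=te_i+\sum_{l=0}^\Lambda2^{-l}w_l+\zeta,\qquad\|\zeta\|_\infty\le t2^{-\Lambda}\le e^{-N}.
\end{equation}
Here $w_l$ is an integer vector supported on the blocks. Its restriction to block $b$ has $\ell_1$ norm at most $2+2Z_{l,b}$, plus $t$ if $(l,b)=(0,b_0)$.

Put $\gamma_{l,b}=(\E_Q\pi_{l,b}^2)^{1/2}$. Lemma~\ref{lem:marton} and \eqref{eq:par} give $t^2\sum_{l,b}\gamma_{l,b}^2\le4r$. Given everything drawn up to and including $\xi_s''$, operation (c) changes $J_{l,b}$ with probability $\pi_{l,b}(\xi''_s)$. So $Z_{l,b}$ is the sum of $\sum_s\pi_{l,b}(\xi''_s)$, whose $L^2$ norm is at most $t\gamma_{l,b}$, and a centered martingale with variance at most $t\gamma_{l,b}$. Hence
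\[
\E Z_{l,b}\le t\gamma_{l,b},\qquad \E Z_{l,b}^2\le2t^2\gamma_{l,b}^2+2t\gamma_{l,b}\le3t^2\gamma_{l,b}^2+1 .
\]
Since the blocks are disjoint, the second bound gives
\[
\E\|w_l\|_2\le t+2\sqrt R+2\sqrt{12r+R}\le C\sqrt r\qquad\text{for every }l.
\]
The first bound and the Cauchy--Schwarz inequality give
\[
\E\sum_{l,b}\frac{Z_{l,b}}{l+1}\le\sqrt{4r}\,\Big(R\sum_{l\ge0}(l+1)^{-2}\Big)^{1/2}\le Cr .
\]
Apply Markov's inequality twice, with failure probability $1/4$ each time, and combine with \eqref{eq:spike}. There is an outcome for which $h\in\ker A$ and
\[
h_i\ge t/2,\qquad\sum_l2^{-l/2}\|w_l\|_2\le C\sqrt r,\qquad\sum_{l,b}\frac{Z_{l,b}}{l+1}\le Cr .
\]

Fix this outcome and put $w=\sum_l2^{-l}w_l$, so that $\|w\|_2\le C\sqrt r$. For an integer $q\ge1$, the levels $l<q$ together have at most
\[
2Rq+t+2\sum_{l<q}\sum_bZ_{l,b}\le C_1rq
\]
nonzero entries, where $C_1$ is absolute. For $q\ge0$, the levels $l\ge q$ contribute a vector of $\ell_2$ norm at most $C2^{-q/2}\sqrt r$. Consequently $|w|_{(j)}\le C2^{-q/2}$ whenever $j\ge C_1rq+r$. Taking $q=\lfloor(j-r)/(C_1r)\rfloor$ gives $|w|_{(j)}\le Ce^{-cj/r}$ for all $j\ge r$.

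Finally, let
\[
v=-\frac{r}{\sqrt n\,h_i}\,(h-h_ie_i).
\]
Then $Av=(r/\sqrt n)a_i$. The scalar factor has magnitude at most $2$, so \eqref{eq:levels} and the bounds on $w$ give \eqref{eq:null}. \qed

\section{PROOF OF THEOREM \ref{thm:tau} AND ITS COROLLARIES}\label{app:tau}

\subsection{Lower bounds}

Apply Theorem~\ref{thm:null} with $r=n/L$, and put $h=(r/\sqrt n)e_i-v\in\ker A$. The entries of $v$ of rank less than $r$ have $\ell_1$ norm at most $\sqrt r\|v\|_2\le Kr$. The other entries are bounded by a geometric sequence. So for every $k\ge1$,
\[
\sigma_k(h)\le\sum_{j\ge k}|v|_{(j)}\le Cr\,e^{-k/(Kr)} .
\]
We have obtained a nonzero null vector, supported on $I$, with
\begin{equation}\label{eq:ratio}
\|h\|_\infty\ge\frac{c}{\sqrt n}\|h\|_1,\qquad \|h\|_\infty\ge\frac c{\sqrt n}\,e^{kL/(Kn)}\sigma_k(h).
\end{equation}

Given a support estimator, take $I=\wT(0)^c$. The largest entry of $h$ lies outside $\wT(Ah)=\wT(0)$. Thus \eqref{eq:decay} must fail for $x=h$ and $s=1$, that is, $\|h\|_\infty\le\tau\sigma_k(h)$. A decoder satisfying \eqref{eq:point} maps $y=0$ to $0$, and so gives the same inequality. Theorem~\ref{thm:tau}(i) now follows from \eqref{eq:ratio}.

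In Corollary~\ref{cor:multi}, every null vector likewise satisfies $\|h\|_\infty\le\tau\sigma(h)$. If $\cH\le8mn$, the first inequality in \eqref{eq:ratio} gives the lower bound. Otherwise choose $j$ with $k_j\log(e/\alpha_j)\ge\cH/m$. Since $k_j\log(n/k_j)\le n$,
\[
k_j\log(e|\wT_j|/n)\ge\cH/m-n\ge\cH/(2m)\ge4n .
\]
As $k_j\le n$, this forces $|\wT_j|\ge8n$. So \eqref{eq:standing} holds for the submatrix with columns in $\wT_j$. The second inequality in \eqref{eq:ratio}, applied to this submatrix at order $k_j$, gives the lower bound. \qed

\subsection{Upper bounds}

The first ingredient is the polynomial matrix of Kautz and Singleton \cite{KS} and DeVore \cite{DeVore}, used as in \cite{NNW}.

\begin{lemma}\label{lem:inc}
If $n\ge8$ and $N\le n^\beta$, there is a matrix with $N$ columns and at most $n/2$ rows whose null vectors satisfy $\|h\|_\infty\le15\beta n^{-1/2}\|h\|_1$.
\end{lemma}

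\begin{proof}
Choose a prime $q$ with $\sqrt{n/8}\le q\le\sqrt{n/2}$. Then $n\le q^5$, so $d=\lfloor\log N/\log q\rfloor\le5\beta$. Take as columns the indicator vectors of the graphs in $\mathbb F_q^2$ of $N$ distinct polynomials of degree at most $d$. Each column has squared norm $q$, and two different columns have inner product at most $d$. Pairing a null relation with column $i$ gives $q|h_i|\le d\|h\|_1$.
\end{proof}

The second ingredient is the usual net argument, applied with fewer rows than a restricted isometry requires.

\begin{lemma}\label{lem:gauss}
Let $1\le k\le N$, $d\ge6k$ and $\lambda=k\log(eN/k)/d$. There is a $d\times N$ matrix whose null vectors satisfy $\|h\|_1\le5000e^{8\lambda}\sigma_{2k}(h)$.
\end{lemma}

\begin{proof}
If $N\le d$, take an injective matrix. Otherwise let $G$ have independent standard normal entries. There are at most $e^{3\lambda d}$ sets of $3k$ columns. Each such submatrix has norm at most
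\[
\sqrt d+\sqrt{3k}+\sqrt{8\lambda d}\le4e^\lambda\sqrt d,
\]
except with probability $e^{-4\lambda d}$ \cite[Chapter 9]{FR}. The total failure probability is at most $e^{-\lambda d}\le1/e$.

Put $\rho=e^{-7\lambda}/400$. On each of these supports, the unit sphere has a $\rho e^{-\lambda}/8$-net of size at most $(24e^\lambda/\rho)^{d/2}$. For a unit vector $w$, the chi-squared tail bound gives $\Pr(\|Gw\|_2\le\rho\sqrt d)\le(2\rho)^d$. The union bound over all net points is $(96e^{7\lambda}\rho)^{d/2}<1/4$. Hence some $G$ satisfies
\[
\tfrac12\rho\sqrt d\,\|w\|_2\le\|Gw\|_2\le4e^\lambda\sqrt d\,\|w\|_2\qquad\text{for all $3k$-sparse }w.
\]
Let $Gh=0$. Split $h-h_{3k}$ into groups of $k$ entries, in decreasing order of magnitude. The $\ell_2$ norms of the groups sum to at most $\sigma_{2k}(h)/\sqrt k$. Thus $\|h_{3k}\|_2\le3200e^{8\lambda}\sigma_{2k}(h)/\sqrt k$. Now use $\|h\|_1\le\sqrt{2k}\|h_{3k}\|_2+\sigma_{2k}(h)$.
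\end{proof}

We prove the upper bound of Corollary~\ref{cor:multi} first. Measure each $x_{\wT_j}$ separately by the matrix of Lemma~\ref{lem:gauss}, with
\[
d_j=6k_j+\left\lceil\frac{nk_j\log(e/\alpha_j)}{4\cH}\right\rceil
\]
rows. This uses at most $7k+n/4\le n/2$ rows, and each $\lambda$ is at most $4\cH/n$. Append the matrix of Lemma~\ref{lem:inc}.

Following \cite{CDD}, let $x^*$ minimize $\sigma(u)$ subject to $Au=y$. A minimizer exists, since this amounts to finitely many linear programs that are bounded below. The error $h=x^*-x$ satisfies
\[
\sum_j\sigma_{2k_j}(h_{\wT_j})\le\sigma(x^*)+\sigma(x)\le2\sigma(x).
\]
The two lemmas then give $\|h\|_\infty\le C\beta n^{-1/2}e^{32\cH/n}\sigma(x)$, as required.

For Theorem~\ref{thm:tau}(ii), take $m=1$, so that $\cH=k\log(eN/k)\le kL+n$. We obtain \eqref{eq:point} with the constant $\tau_0=C\beta n^{-1/2}e^{32kL/n}$. Entries of $x$ of rank greater than $k+\lceil\sqrt n\,\rceil$ have magnitude at most $\sigma_k(x)/\sqrt n$. If $|x_i|>(2\tau_0+n^{-1/2})\sigma_k(x)$, then $|x_i^*|$ strictly exceeds the magnitude of $x^*$ at all of those positions. So $i$ is among the $k+\lceil\sqrt n\,\rceil$ largest entries of $x^*$, and the threshold is at most $2\tau_0+n^{-1/2}$. \qed

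\subsection{Proof of Corollary \ref{cor:count}}

Put $W=\tau^2k\log k\ge1$, and let constants depend on $\beta$. For $k\le n\le Ck\log k$ and large $k$, condition \eqref{eq:standing} holds and $L\asymp\log k$.

If $n<k$, any $k$ columns support a nonzero null vector $h$, and $\sigma_k(h)=0$. This rules out both guarantees. If $k\le n\le k\log k$, Theorem~\ref{thm:tau}(i) gives $e^{ckL/n}\le C\sqrt W$, so $n\ge ck\log k/\log(2+W)$. For larger $n$ the lower bound is immediate.

Conversely, let $n=\lceil C_2(k+k\log k/\log(2+W))\rceil$ with $C_2$ large. The exponential factor in Theorem~\ref{thm:tau}(ii) is then at most $(2+W)^{1/4}$. On the other hand,
\[
\tau^2n\ge\frac{C_2W}{\log(2+W)}\ge cC_2(2+W)^{1/2}.
\]
For $C_2$ large enough, the constant provided by that theorem is at most $\tau$. \qed

\section{PROOF OF THEOREM \ref{thm:profile} AND COROLLARY \ref{cor:width}}\label{app:profile}

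Constants may now depend on $p$ and $p'$, and in upper bounds on $\beta$. Write $\Theta=\Theta(f)$ and $r_0=\lceil n/L\rceil$. We first add the vectors of Theorem~\ref{thm:null} over many scales.

\begin{lemma}\label{lem:profile}
Assume \eqref{eq:standing}. For every $n\times N$ matrix and every set $I$ with $|I|\ge N/2$, there are a null vector $h$ and an index $i\in I$ such that $h_i\ge\frac14\min\{f_1,\Theta\}$ and $|h|_{(j)}\le Cf_j$ for all $j$.
\end{lemma}

\begin{proof}
Consider the scales $r=r_0,2r_0,4r_0,\dots$ up to $N$. They satisfy $\sum_rrf_r\ge\sqrt n\,\Theta$. At each scale, at least a quarter of the indices in $I$ satisfy the conclusion of Theorem~\ref{thm:null}. By averaging, one index $i$ satisfies it on a set $\mathcal R$ of scales with $\sum_{r\in\mathcal R}rf_r\ge\sqrt n\,\Theta/4$. Let $v^{(r)}$ be the corresponding vectors, and put $v=\sum_{r\in\mathcal R}f_rv^{(r)}$. Then $v_i=0$ and $Av=\mu a_i$ with $\mu\ge\Theta/4$.

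Fix $j$. Since $p>1/2$, the scales $r\ge j$ contribute a vector of $\ell_2$ norm at most
\[
K\sum_{r\in\mathcal R,\,r\ge j}f_r\sqrt r\le Kf_j\sqrt j\sum_{r\in\mathcal R,\,r\ge j}(j/r)^{p-1/2}\le Cf_j\sqrt j .
\]
Outside its $j$ largest entries, this vector is bounded by $Cf_j$.

For each scale $r<j$, set aside the $\lfloor\sqrt{jr}\rfloor$ largest entries of $v^{(r)}$. At all other positions, these scales together contribute at most
\[
K\sum_{r\in\mathcal R,\,r<j}f_re^{-\sqrt{j/r}/K}\le Kf_j\sum_{r\in\mathcal R,\,r<j}(j/r)^{p'}e^{-\sqrt{j/r}/K}\le Cf_j .
\]
The number of positions set aside is at most $j+j/(1-2^{-1/2})<5j$. Hence $|v|_{(5j)}\le Cf_j$ whenever $5j\le N$. The first estimate with $j=1$ also gives $\|v\|_\infty\le Cf_1$. By regularity, $|v|_{(j)}\le Cf_j$ for all $j$.

Take $h=\min\{1,f_1/\mu\}(\mu e_i-v)$. Then $h_i=\min\{\mu,f_1\}$ and $\|h\|_\infty\le Cf_1$. For $j\ge2$, we have $|h|_{(j)}\le|v|_{(j-1)}\le Cf_j$.
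\end{proof}

\paragraph{Theorem \ref{thm:profile}(i).}
Regard $f$ as a signal, and apply Lemma~\ref{lem:profile} with $I=\wT(Af)^c$. Put $x=f+\varepsilon h$. Choose $\delta\in(0,1/2)$ with $(1-\delta)^{-p'}\le1.05$. For a given $j$, let $d=\lceil\delta j\rceil$. Then
\begin{align*}
|x|_{(j)}&\le f_{j-d+1}+\varepsilon|h|_{(d)}\le(1.05+C\varepsilon\delta^{-p'})f_j &&\text{for }j\le N,\\
|x|_{(j)}&\ge f_{j+d-1}-\varepsilon|h|_{(d)}\ge(0.95-C\varepsilon\delta^{-p'})f_j &&\text{for }j\le N/2.
\end{align*}
So $x\in X(f)$ for a small constant $\varepsilon=\varepsilon(p,p')>0$. If $f_s\le\frac\varepsilon5\min\{f_1,\Theta\}$, then $x_i\ge\varepsilon h_i>1.1f_s\ge|x|_{(s)}$. Thus $i\in\supp(x_s)$, whereas $i\notin\wT(Af)=\wT(Ax)$. \qed

\paragraph{Theorem \ref{thm:profile}(ii).}
Stack the matrix of Lemma~\ref{lem:inc} on a matrix with at most $n/2$ rows that has the NSP of order $k=\lfloor cn/L\rfloor<r_0$ with constant $3/2$. Since $r_0\le C(k+1)$ and $2r_0\le N$, regularity gives
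\[
\sum_{k<j<r_0}f_j\le r_0f_{k+1}\le Cr_0f_{2r_0}\le C\sqrt n\,\Theta .
\]
Hence $\sigma_k(f)\le C\sqrt n\,\Theta$. By \eqref{eq:io} and Lemma~\ref{lem:inc}, $\|x^*-x\|_\infty\le C_3\Theta$ for all $x\in X(f)$.

Suppose $f_s\ge20C_3\Theta$. On $\supp(x_s)$, the entries of $x^*$ have magnitude at least $0.85f_s$. Outside $\supp(x_{2s})$, they have magnitude at most $(1.1\cdot2^{-p}+0.05)f_s<0.83f_s$. So $\supp(x_s)\subseteq\supp(x^*_{2s})$. \qed

\paragraph{Corollary \ref{cor:width}.}
Lemma~\ref{lem:profile} gives the first lower bound. For the matrix just constructed, a null vector with $|h|_{(j)}\le f_j$ satisfies both $\|h\|_\infty\le f_1$ and $\|h\|_\infty\le Cn^{-1/2}\sigma_k(h)\le C\Theta$. This is the first upper bound. It implies the second, because every $x\in B^N_{1/p}$ has $|x|_{(j)}\le j^{-p}$.

For the second lower bound, take $r=n/L$ in Theorem~\ref{thm:null} and put $h=(r/\sqrt n)e_i-v$. Apply H\"older's inequality to the entries of $v$ of rank less than $r$, and sum a geometric series for the rest. This gives $\sum_j|h_j|^{1/p}\le Cr$. Hence $\|h\|_\infty/\|h\|_{1/p}\ge c\,n^{-1/2}r^{1-p}$. \qed

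\begin{thebibliography}{99}
\bibitem{CRT} E.~J. Cand\`es, J. Romberg, and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.} 59, 1207--1223 (2006).
\bibitem{Donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inform. Theory} 52, 1289--1306 (2006).
\bibitem{FMSY} M.~P. Friedlander, H. Mansour, R. Saab, and \"O. Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inform. Theory} 58, 1122--1134 (2012).
\bibitem{MY} H. Mansour and \"O. Y{\i}lmaz, ``Weighted-$\ell_1$ minimization with multiple weighting sets,'' \emph{Proc. SPIE, Wavelets and Sparsity XIV} (2011); arXiv:1205.6845.
\bibitem{NSW} D. Needell, R. Saab, and T. Woolf, ``Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information,'' arXiv:1606.01295.
\bibitem{KXAH} M.~A. Khajehnejad, W. Xu, A.~S. Avestimehr, and B. Hassibi, ``Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm,'' arXiv:1111.1396.
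\bibitem{CDD} A. Cohen, W. Dahmen, and R. DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.} 22, 211--231 (2009).
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser (2013).
\bibitem{NNW} J. Nelson, H.~L. Nguyen, and D.~P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' arXiv:1206.5725.
\bibitem{Gluskin} E.~D. Gluskin, ``On some finite-dimensional problems in the theory of widths,'' \emph{Vestn. Leningr. Univ. Math.} 14, 163--170 (1982).
\bibitem{LN} Y. Li and V. Nakos, ``Deterministic heavy hitters with sublinear query time,'' arXiv:1712.01971.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity} 26, 629--640 (2010); arXiv:1002.0672.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley (2006).
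\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price, and D.~P. Woodruff, ``Lower bounds for sparse recovery,'' \emph{Proc. SODA} (2010).
\bibitem{Marton} K. Marton, ``A measure concentration inequality for contracting Markov chains,'' \emph{Geom. Funct. Anal.} 6, 556--571 (1996).
\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inform. Theory} 10, 363--377 (1964).
\bibitem{DeVore} R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity} 23, 918--925 (2007).
\end{thebibliography}

\end{document}
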